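# Covariance Matrix Estimation from Correlated Gaussian Samples in Unknown Order: Exact Asymptotic Risk and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Zhang and Liu bounded the error of the sample covariance matrix of $m$ linearly-correlated Gaussian samples in dimension $n$. For the correlation $\theta^{|i-j|}$, the leading term of their bound asks for $(1+\theta^2)/(1-\theta^2)$ times as many samples as in the independent case. Whitening removes this factor, but it needs the order of the samples, which the sample covariance matrix never uses. We determine how much of the factor can be removed by estimators that ignore the order. For fixed known $\theta$, $m\to\infty$ and $n=o(m)$, we find their minimax mean squared Frobenius error up to a factor $1+o(1)$. There is a sharp threshold at $n_*=2\log m/\log\frac1{1-\theta^2}$. Below it, the sample covariance matrix is optimal among these estimators, including the constant. Above it, they attain the independent-sample risk. An explicit formula describes the window of width $\sqrt{\log m}$ in between. For every fixed Toeplitz correlation with summable entries and positive spectral density, the same optimality of the sample covariance matrix holds when $n$ is at most a small multiple of $\log m$.

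## I. Introduction

Covariance matrices are often estimated from dependent observations, such as array snapshots or asset returns. For independent Gaussian samples, the error of the sample covariance matrix is known up to absolute constants [2]. Cui, Zhang and Liu [1] treated linearly-correlated samples with shape parameter $B$ and obtained a bound with leading term $\sqrt n\|B\|_F/m$. Their bound was extended to sub-Gaussian samples in [3]. Other results under temporal dependence include moment bounds [4], rates for thresholding [5], and whitening with an estimated Toeplitz matrix [6].

The main example of [1] is $B_{ij}=\theta^{|i-j|}$, where stronger correlation is found to require more samples. This cost disappears if the samples are whitened, but whitening requires their time order. The sample covariance matrix ignores that order, as do the usual shrinkage, thresholding and robust M-estimators. When time stamps are lost, every estimator must ignore it. This leads to the following question.

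*Is the cost of correlation found in [1] unavoidable for estimators that ignore the order of the samples? If not, how much of it can be removed?*

We answer this question asymptotically for the main example of [1], with $\theta$ fixed and known and $n=o(m)$. None of the cost can be removed when $n\le(1-\varepsilon)n_*$, and all of it can be removed when $n\ge(1+\varepsilon)n_*$. We also find the exact risk inside the transition. For general short-memory Toeplitz correlations with positive spectral density, we prove that none of the cost can be removed when $n\le c_0\log m$, where $c_0>0$ depends on the correlation. To our knowledge, these are the first lower bounds that match the dependence on $B$ in [1] for all estimators that ignore the order.

Section II states the problem. Section III gives the results and compares them with earlier work on unordered data. Section IV concludes, and the longer proofs are in the appendices.

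## II. Problem Formulation

Let $X\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,\Sigma)$ columns, with $\Sigma$ positive definite. The samples are the columns of
$$Y=[y_1,\dots,y_m]=XB^{1/2},\qquad B=(b_{i-j})_{i,j\le m},\quad b_0=1,\quad b_{-k}=b_k .$$
Thus $\mathbb E\,y_iy_j^T=b_{i-j}\Sigma$. We call $B$ *regular* if $\sum_k|b_k|<\infty$ and the spectral density $f(t)=\sum_kb_ke^{\mathrm ikt}$ is positive everywhere. Put
$$\beta=\sum_{k\in\mathbb Z}b_k^2=\lim_{m\to\infty}\|B\|_F^2/m .$$
The matrix $T(\theta)$ given by $b_k=\theta^{|k|}$, $0<\theta<1$, is regular, with $\beta=(1+\theta^2)/(1-\theta^2)$.

Throughout, $(b_k)$ is fixed and known, $m\to\infty$, and $n=n(m)$. Constants may depend on $(b_k)$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

An estimator $\check\Sigma$ is *symmetric* if it is a symmetric function of $y_1,\dots,y_m$. We study
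$$\mathcal R(\check\Sigma)=\sup_\Sigma\frac{\mathbb E\|\check\Sigma-\Sigma\|_F^2}{\|\Sigma\|^2},\qquad \mathcal R^*=\inf_{\check\Sigma\ \text{symmetric}}\mathcal R(\check\Sigma).$$
By averaging over permutations, $\mathcal R^*$ is also the minimax risk of unrestricted estimators in the model $Y=X\Lambda$ of [1], when $\Lambda=B^{1/2}\Pi$ and the permutation matrix $\Pi$ is unknown.

There are two benchmarks. The sample covariance matrix $\hat\Sigma=YY^T/m$ is symmetric, while the whitened estimator uses the order. Wick's formula gives
$$\mathcal R(\hat\Sigma)=\frac{n(n+1)\|B\|_F^2}{m^2},\qquad \mathcal R\Big(\frac{YB^{-1}Y^T}m\Big)=\frac{n(n+1)}m.\tag{1}$$
We will use, and compare with, the following result.

**Proposition 1** ([1, Corollary 1]). *For $\delta\ge0$, with probability at least $1-2\exp(-2\delta^2+2n\log3)$,*
$$\|\hat\Sigma-\Sigma\|\le\frac{32\|B\|_F\,\delta+64\|B\|\delta^2}m\|\Sigma\|.$$
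*Moreover, $\mathbb E\|\hat\Sigma-\Sigma\|\le m^{-1}(72\|B\|_F\sqrt n+282\|B\|n)\|\Sigma\|$.*

## III. Covariance Matrix Estimation from Unordered Correlated Samples

We first bound the Fisher information that remains when the order is discarded. We then convert this into a risk bound and match it with explicit estimators.

For $B=T(\theta)$, let $\Phi$ be the standard normal distribution function and define
$$\iota=\tfrac12\log\tfrac1{1-\theta^2},\qquad n_*=\frac{\log m}\iota,\qquad p=\Phi\Big(\frac{n\iota-\log m}{\theta\sqrt n}\Big),\qquad J=p+\frac{1-p}\beta .$$

### A. Fisher Information of the Unordered Sample

Let $\mathcal M$ be the $\sigma$-field generated by the multiset $\{y_1,\dots,y_m\}$. At $\Sigma=I$, put
$$S=S(Y)=YB^{-1}Y^T-mI,\qquad \mathcal J=\frac{\mathbb E\,\|\mathbb E[S\mid\mathcal M]\|_F^2}{mn(n+1)} .$$
The score of the ordered sample is $S/2$, and $\mathbb E\|S\|_F^2=mn(n+1)$. Hence $\mathcal J\le1$ is the fraction of the Fisher information that remains.

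**Theorem 1.**

*(a) If $B=T(\theta)$, then $\mathcal J\le J+o(1)$.*

*(b) If $B$ is regular, there is $c_0>0$ such that $\mathcal J\le1/\beta+o(1)$ whenever $n\le c_0\log m$.*

*Proof.* See Appendix A. ∎

*Remark 1.* Two consecutive samples can be recognized as neighbours when their likelihood ratio against independence is much larger than $m$. This has probability $p+o(1)$. Part (a) says that the other pairs, taken together, add asymptotically no information to what $\hat\Sigma$ already contains.

*Remark 2 (Related work).* The closest earlier work concerns the *broken sample*, in which independent pairs are observed without their pairing. DeGroot and Goel [7] studied estimation of the correlation in that model. Detection was treated by Bai and Hsing [8] and by Jiao, Wu and Xu [9]. Almost exact recovery of a Gaussian pairing becomes possible when the mutual information of a pair passes $\log m$ [10], [11]. That is the value behind $n_*$, and our estimator borrows the likelihood ratio thresholding of [10]. Algorithms for learning dynamics from unordered observations appear in [12].

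Impossibility of recovery does not by itself give Theorem 1. Many uncertain pairs could be informative collectively, and in the broken sample the correlation is detectable far below the recovery threshold [9].

### B. Minimax Risk of Symmetric Estimators

**Theorem 2.** *Let $n=o(m)$.*

*(a) If $B=T(\theta)$, then*
$$\mathcal R^*=(1+o(1))\frac{n(n+1)}{mJ}=(1+o(1))\,\frac{n(n+1)}m\cdot\frac{1+\theta^2}{1-\theta^2+2\theta^2p}.$$

*(b) If $B$ is regular and $n\le c_0\log m$, then $\mathcal R^*=(1+o(1))\,\mathcal R(\hat\Sigma)$.*

*(c) If $B$ is regular and $|b_1|>\max_{k\ge2}|b_k|$, there is $C_0$ such that $\mathcal R^*=(1+o(1))\,n(n+1)/m$ whenever $n\ge C_0\log m$.*

*Proof.* The upper bound in (b) is trivial, and those in (a) and (c) are proved in Appendix B. For the lower bounds we use the van Trees argument [13] on the space of symmetric matrices, which has dimension $D=n(n+1)/2$.

Let $\varepsilon=(n/m)^{1/4}$ and $s=\varepsilon/(C\sqrt n)$. Give $\Sigma$ the prior density
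$$\pi(\Sigma)\propto(\varepsilon-\|\Sigma-I\|)_+^2\exp\big(-\|\Sigma-I\|_F^2/2s^2\big).$$
For a large absolute constant $C$, the normalized Gaussian factor gives probability at least $1/2$ to $\{\|\Sigma-I\|\le\varepsilon/2\}$. Since the spectral norm is 1-Lipschitz,
$$\mathbb E\|\nabla\log\pi\|_F^2\le\frac8{\varepsilon^2}\Big(8+\frac{2\varepsilon^2D}{s^2}\Big)=o(Dm).$$

The score at $\Sigma$ is $\frac12\Sigma^{-1/2}S(\Sigma^{-1/2}Y)\Sigma^{-1/2}$. Let $U$ be the sum of $\nabla\log\pi$ and the conditional expectation of this score given $(\Sigma,\mathcal M)$. Then
$$\mathbb E\|U\|_F^2\le\tfrac12Dm\,(\mathcal J+o(1)).\tag{2}$$
For a symmetric estimator of finite risk, integration by parts in $\Sigma$ gives $D=\mathbb E\langle\check\Sigma-\Sigma,U\rangle$. By Cauchy–Schwarz and $\|\Sigma\|\le1+\varepsilon$,
$$\mathcal R^*\ge\frac{n(n+1)}{m(\mathcal J+o(1))}.$$
Apply Theorem 1 for (a) and (b), and $\mathcal J\le1$ for (c). ∎

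The same argument applies to the loss used in [1].

**Corollary 1.** *Let $n\ge2$. Suppose that $B$ is regular and $n\le c_0\log m$, or that $B=T(\theta)$ and $\limsup n/n_*<1$. Then every symmetric estimator satisfies*
$$\sup_\Sigma\frac{\mathbb E\|\check\Sigma-\Sigma\|}{\|\Sigma\|}\ge\Big(\frac23-o(1)\Big)\frac{\|B\|_F\sqrt n}m .$$

*Proof.* Integrate by parts against the unit field $(\Sigma-\check\Sigma)/\|\Sigma-\check\Sigma\|_F$. This gives $(D-1)\,\mathbb E\|\check\Sigma-\Sigma\|_F^{-1}\le\mathbb E\|U\|_F$. Now use Jensen's inequality, (2), $\mathcal J\le1/\beta+o(1)$, $D\ge3$ and $\|\cdot\|\ge\|\cdot\|_F/\sqrt n$. ∎

In these regimes, no symmetric estimator can improve the expectation bound of Proposition 1 by more than an absolute constant.

### C. Examples

*Example 1 (Exponentially correlated samples).* The simulations in [1] use $\theta=1/4,\ 1/2,\ 3/4$. The factors $\beta$ are $17/15$, $5/3$ and $25/7$. The thresholds $n_*$ are about $31.0\log m$, $6.95\log m$ and $2.42\log m$. Stronger correlation costs more, but the cost can be removed from a smaller dimension on.

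*Example 2 (Moving averages).* Let $0<b_1<1/2$ and $b_k=0$ for $k\ge2$. Symmetric estimators pay the factor $1+2b_1^2$ when $n\le c_0\log m$. They pay nothing asymptotically when $C_0\log m\le n=o(m)$.

*Example 3 (Equally correlated samples).* Let $b_k=b\in(0,1)$ for all $k\ne0$, which is not regular. Then $\mathcal R(\hat\Sigma)\ge n(n+1)b^2$. The centered sample covariance matrix, normalized by $(m-1)(1-b)$, is symmetric and has risk $n(n+1)/(m-1)$. So Theorem 2(b) needs some assumption on $B$.

## IV. Conclusion

For the correlation $\theta^{|i-j|}$ with fixed known $\theta$ and $n=o(m)$, we have found the asymptotic minimax risk of estimators that ignore the order of the samples. For these estimators, the cost of correlation in [1] is unavoidable below $n_*$ and removable above it.

For other regular correlations with a dominant first lag, we have located the transition only up to constants. Its exact position remains open, as do the cases of long memory and of $\theta\to1$.

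## Appendix A: Proof of Theorem 1

Take $\Sigma=I$. Write $q(y)=yy^T-I$, and let $\gamma$ denote the standard Gaussian measure. A quantity is *negligible* if it is $O(m^{-a})$ for every $a$.

**Definition 1.** Let $(\xi,x)$ be a nondegenerate Gaussian pair, with density $K$ relative to the product of its marginals. A function $\phi(\xi,x)\in L^2$ is *doubly centered* if $\mathbb E[\phi\mid\xi]=\mathbb E[\phi\mid x]=0$. It is *elementary* if $\phi=g(\xi)h(x)/K(\xi,x)$, where $g,h\in C_c^\infty$ and $\mathbb Eg=\mathbb Eh=0$.

**Fact 1** (Gebelein's inequality, [14, Ch. 10]). *The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation.*

**Fact 2.** *Let $B=T(\theta)$. For $\phi$ with values in a Euclidean space and $k<m$, the variance of $\sum_{j\le k}\phi(y_j,y_{j+1})$ is at most $Cm\,\mathbb E|\phi|^2$. If $n\le\ell:=\lceil\log^2m\rceil$, then $(y_j)_{j\le k}$ and $(y_j)_{j\ge k+\ell}$ are independent up to a negligible total variation error.*

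**Fact 3.** *The elementary functions span a dense subspace of the doubly centered functions.*

Facts 2 and 3 are proved in Appendix C.

### A. Proof of Part (a)

By passing to subsequences, we may assume that $p$ converges. If $p\to1$, there is nothing to prove. So assume $\lim p<1$, which forces $n=O(\log m)$.

**1) Problem reduction.** For a pair $(y,y')$, put
$$\eta=\frac{y'-\theta y}{\sqrt{1-\theta^2}},\qquad u=\frac{y+y'}{\sqrt{2(1+\theta)}},\qquad v=\frac{y-y'}{\sqrt{2(1-\theta)}} .$$
For consecutive samples, $(y,\eta)$ and $(u,v)$ are each standard Gaussian in $\mathbb R^{2n}$. The density $K$ of $(y,y')$ relative to $\gamma\otimes\gamma$ satisfies
$$\log K(y,y')=n\iota+\tfrac\theta2(|u|^2-|v|^2),\tag{3}$$
which has mean $n\iota$ and variance $\theta^2n$.

Define $\rho(y,y')=q(\eta)-\frac{q(y')-\theta^2q(y)}{1+\theta^2}$. Direct expansion gives
$$\rho=\frac\theta{1+\theta^2}\big[(1+\theta)q(v)-(1-\theta)q(u)\big]=\frac\theta{1+\theta^2}\big[2\theta q(\eta)-\sqrt{1-\theta^2}\,(y\eta^T+\eta y^T)\big].\tag{4}$$
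So $\rho$ is symmetric in its arguments and doubly centered, and $\mathbb E\|\rho\|_F^2=n(n+1)(1-1/\beta)$.

Let a subscript $k$ denote evaluation at $(y_k,y_{k+1})$. Since $S=q(y_1)+\sum_{k<m}q(\eta_k)$,
$$S=\frac1\beta\sum_{k\le m}q(y_k)+\sum_{k<m}\rho_k+\frac{\theta^2}{1+\theta^2}\big(q(y_1)+q(y_m)\big).$$
The last term has $L^2$ norm $O(n)$. The first term is $\mathcal M$-measurable and contributes $1/\beta+o(1)$ to $\mathcal J$. By the Markov property it is orthogonal to $\sum\rho_k$, and hence to $\mathbb E[\sum\rho_k\mid\mathcal M]$.

An entry of $\rho$ involves at most two coordinates. Write $y_k=(x_k,z_k)$, where $x_k$ consists of these coordinates. The sequences $x$ and $z$ are independent, and $K=K_xK_z$, with $K_z=1$ if $z$ is empty. Up to relabelling there are only two kinds of entries. It therefore suffices to show, for each fixed doubly centered $\phi(x,x')$, that
$$\Big\|\mathbb E\Big[\sum_k\phi_k\Bigm|\mathcal M\Big]\Big\|_2^2\le m\big(p\|\phi\|_2^2+o(1)\big).\tag{5}$$

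**2) Cutting the sequence.** Let $L=\exp((\log m)^{1/4})$. By (3),
$$\mathbb P\big(K_z(z_1,z_2)\le m/L^4\big)=1-p+o(1).$$
For $n\le n_*/2$ this follows from Chebyshev's inequality. Otherwise it follows from the central limit theorem, because $\log L=o(\sqrt n)$.

We prune this event slightly. Let $G_0$ be the whole $z$-space, and define recursively
$$c^{(t)}(z,z')=\mathbf 1\{K_z(z,z')\le m/L^4,\ z,z'\in G_t\},$$
$$G_{t+1}=\{z\in G_t:\ \mathbb E[c^{(t)}(z_1,z_2)\mid z_1=z]\ge1/L\}.$$
Step $t$ removes probability at most $2\gamma(G_t\setminus G_{t+1})/L$, so the total loss is at most $2/L$. Put $c=\lim_tc^{(t)}$, $d(z)=\mathbb E[c(z_1,z_2)\mid z_1=z]$ and $\bar d=\mathbb Ed(z_1)$. Then $c$ is symmetric, $\bar d=1-p+o(1)$, and
$$c(z,z')=1\quad\Longrightarrow\quad K_z(z,z')\le m/L^4\ \text{ and }\ d(z),d(z')\ge1/L .\tag{6}$$

Call $k$ a *cut* if $c_k=1$. The $\phi_k$ are orthogonal and independent of $z$, so
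$$\Big\|\sum(1-c_k)\phi_k\Big\|_2^2\le m(1-\bar d)\|\phi\|_2^2,\qquad\Big\|\sum c_k\phi_k\Big\|_2^2\le m\|\phi\|_2^2 .$$
By Fact 3, (5) follows once we prove, for each fixed elementary $\phi=g(x)h(x')/K_x$, that
$$\Big\|\mathbb E\Big[\sum c_k\phi_k\Bigm|\mathcal M\Big]\Big\|_2=o(\sqrt m).\tag{7}$$
In the rest of this part, constants may depend on $g$ and $h$.

**3) Martingale decomposition.** Let $F$ be a symmetric function of the samples with $\|F\|_2\le1$, and let $F_k=\mathbb E[F\mid y_1,\dots,y_k]$. By the Markov property, $F_{k+1}$ is symmetric in $y_1,\dots,y_k$. Let $\mathcal H_k$ be generated by $z_{k+1}$ and the multiset $\{y_1,\dots,y_k\}$. Then
$$V_k=\int F_{k+1}\big(y_1,\dots,y_k,(x',z_{k+1})\big)\,h(x')\,\gamma(dx')$$
is $\mathcal H_k$-measurable.

Given $(y_1,\dots,y_k,z_{k+1})$, the law of $x_{k+1}$ is $K_x(x_k,\cdot)\gamma$. Since $\int h\,d\gamma=0$,
$$V_k=\mathbb E\Big[(F_{k+1}-F_k)\frac{h(x_{k+1})}{K_x(x_k,x_{k+1})}\Bigm|y_1,\dots,y_k,z_{k+1}\Big].$$
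As $g$ and $h$ have compact support, this gives $\mathbb E[|g(x_k)|V_k^2]\le C\|F_{k+1}-F_k\|_2^2$.

Put $A_k=\mathbb E[c_kg(x_k)\mid\mathcal H_k]$. Then $\mathbb E[Fc_k\phi_k]=\mathbb E[c_kg(x_k)V_k]=\mathbb E[A_kV_k]$. By Cauchy–Schwarz and the orthogonality of martingale increments,
$$\mathbb E\Big[F\sum c_k\phi_k\Big]\le\Big(\sum\mathbb E|A_k|\Big)^{1/2}\Big(\sum\mathbb E|A_k|V_k^2\Big)^{1/2}\le C\Big(\sum\mathbb E|A_k|\Big)^{1/2}.$$
Thus (7) follows from
$$\sum_k\mathbb E|A_k|=o(m).\tag{8}$$

**4) A reordering inequality.** This step adapts ideas from sequential importance sampling [15] and from the entropy proof of Bregman's theorem [16].

Fix $h_0\in C_c^\infty$ with $\int h_0\,d\gamma=1$, and put $\varphi(x,x')=g(x)h_0(x')/K_x(x,x')$. Choose $\psi_k=\operatorname{sign}A_k$ as an everywhere defined function of $z_{k+1}$ and the multiset $\{y_1,\dots,y_k\}$. Integrating out $x_{k+1}$ shows that
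$$\mathbb E[c_k\psi_k\varphi_k]=\mathbb E|A_k| .\tag{9}$$
Fix $t>0$ with $t\|\varphi\|_\infty\le1/2$. For $y=(x,z)$ and $y'=(x',z')$, define
$$w_k(y)=1+t\psi_k\varphi(x,x_{k+1}),\qquad\kappa(y,y')=\frac{\bar d\,K(y,y')\,c(z,z')}{d(z)d(z')},$$
$$Z_k=\sum_{j\le k}c_j\,\kappa(y_j,y_{k+1})\,w_k(y_j),$$
with $0/0=0$. Let $N=\sum_kc_k$ and $N'=\max(N-1,0)$. We claim that
$$\mathbb E\Big[N'!\prod_{k:\,c_k=1}\frac{w_k(y_k)}{Z_k}\Big]\le1.\tag{10}$$

Let $P$ be the joint law of the samples and the marks $c_k$. Define a second law $Q$ on marked sequences as follows. Draw $y_1\sim\gamma$. Given the past, let $(c_k,y_{k+1})$ have $\gamma$-density
$$K(y_k,y')\big(1-c(z_k,z')\big)\ \text{ at }(0,y'),\qquad d(z_k)d(z')/\bar d\ \text{ at }(1,y').$$
The two parts have masses $1-d(z_k)$ and $d(z_k)$, so $Q$ is a probability law. Moreover,
$$\frac{dP}{dQ}=\prod_{k:\,c_k=1}\kappa(y_k,y_{k+1}).$$

The cuts divide the sequence into $N+1$ segments. In the density of $Q$, each cut contributes a product of functions of its two endpoints. Hence $Q$ is invariant under permutations of the $N'$ interior segments. Consider
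$$W=\prod_{k:\,c_k=1}\frac{\kappa(y_k,y_{k+1})w_k(y_k)}{Z_k}.$$

Given the segments, rebuild a sequence from right to left, starting with the last segment. Suppose positions $k+1,\dots,m$ have been filled. The unused segments determine the multiset $\{y_1,\dots,y_k\}$, so the function $w_k$ is already known. Their right endpoints are the points that appear in $Z_k$. Choose next the unused segment with right endpoint $y$ with probability $\kappa(y,y_{k+1})w_k(y)/Z_k$. Abort if $Z_k=0$ or if the first segment is chosen too early.

The probability of producing a given arrangement is its value of $W$. So $W$ sums to at most one over the $N'!$ arrangements, and invariance gives $\mathbb E_Q[N'!\,W]\le1$. This is (10).

**5) Concentration.** Fix $y'$ with $d(z')>0$. By the symmetry of $c$ and $K$,
$$\mathbb E[c_j\kappa(y_j,y')]=\bar d,\qquad\mathbb E[c_j\kappa(y_j,y')\varphi(x_j,x')]=\bar d\,h_0(x')\int g\,d\gamma=0 .$$
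Since $K_x(x,x')\le Ce^{|x'|^2/2}$, (6) gives $\kappa(y,y')\le Cme^{|x'|^2/2}/L^2$. If $|x'|^2\le2\log L$, both variables above are therefore bounded by $Cm/L$ and have second moment at most $Cm/L$. The vector $x_{k+1}$ satisfies this condition with probability at least $1-1/L$.

In that case the last $\ell$ terms of $Z_k$ contribute $O(\ell m/L)$. By Fact 2, the samples in the other terms are independent of $y_{k+1}$ up to a negligible error. Split those terms into the sum without $\varphi$ and the sum multiplying $t\psi_k$. For fixed $y'$, each sum has variance $O(m^2/L)$, again by Fact 2. With $\delta=L^{-1/3}$, Chebyshev's inequality gives, uniformly in $k$,
$$\mathbb P\big(c_k=1,\ Z_k>k\bar d+\delta m\big)=O(\delta).$$

We always have $\log Z_k\le C\log m+|x_{k+1}|^2/2$. Hence
$$\sum_k\mathbb E[c_k\log Z_k]\le\sum_{k<m}\bar d\log(k\bar d+\delta m)+O(m\sqrt\delta\log m)=m\bar d\big(\log(m\bar d)-1\big)+o(m).$$
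Also $\log N'!\ge N\log N-N-\log m$ and $\mathbb EN=(m-1)\bar d$. By convexity,
$$\mathbb E\log N'!\ge m\bar d\big(\log(m\bar d)-1\big)-o(m).$$

Applying Jensen's inequality to (10) now gives $\sum_k\mathbb E[c_k\log w_k(y_k)]\le o(m)$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, (9) yields
$$t\sum_k\mathbb E|A_k|\le t^2\|\varphi\|_\infty^2\,m+o(m).$$
As $t$ can be arbitrarily small, (8) follows. ∎

### B. Proof of Part (b)

The case $B=I$ is trivial, so we exclude it.

**1) Problem reduction.** Extend the samples to a stationary sequence indexed by $\mathbb Z$. The Fourier coefficients $\omega_k$ of $1/f$ are summable by Wiener's lemma. Put
$$\eta_i=\sum_j\omega_{i-j}y_j,\qquad\mu_i=y_i-\frac{\eta_i}{\omega_0},\qquad\nu_i=y_i-\frac1\beta\sum_jb_{i-j}y_j .$$
Then $\mathbb E\,\eta_iy_j^T=\delta_{ij}I$. The vector $\mu_i$ is a function of the samples other than $y_i$, and given these samples, $y_i\sim\mathcal N(\mu_i,I/\omega_0)$. By the definition of $\beta$, $\nu_i$ is independent of $y_i$. Consequently
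$$\Psi_i=\eta_i\nu_i^T-(1-1/\beta)I$$
has mean zero given $y_i$, and also given all the other samples.

For $1\le i\le m$, $\mathbb E[\eta_i\mid Y]$ is the $i$th column of $YB^{-1}$. If the sum defining $\nu_i$ were restricted to $1\le j\le m$, then $\mathbb E[\sum_{i=1}^m\Psi_i\mid Y]$ would equal $S-\beta^{-1}\sum_iq(y_i)$. The restriction changes each entry of $\sum\Psi_i$ by a centered Gaussian quadratic form. Its variance is at most
$$C\sum_{i\in[1,m],\ j\notin[1,m]}b_{i-j}^2=o(m).$$
So it suffices to show that each entry of $\mathbb E[\sum\Psi_i\mid\mathcal M]$ has norm $o(\sqrt m)$.

Split $y_i=(x_i,z_i)$ as in part (a). Let $\xi_i$ consist of the $x$-coordinates of $\mu_i$ and of $\sum_{j\ne i}b_{i-j}y_j$, with linearly redundant components dropped. The entry of $\Psi_i$ is then a doubly centered function $\phi(\xi_i,x_i)$.

The cross-covariances of the vectors $(\xi_i,x_i)$ are summable. By Fact 1, for every centered $\phi$ and all numbers $a_i$,
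$$\Big\|\sum a_i\phi(\xi_i,x_i)\Big\|_2^2\le C\|\phi\|_2^2\sum a_i^2 .\tag{11}$$
By (11) and Fact 3, we may assume that $\phi$ is elementary.

**2) Swapping two samples.** This step uses the antisymmetry principle of Stein's exchangeable pairs [17]. Let $r^2=4c_0\log m$, so that $n\le r^2/4$. Let $\mu_i^z$ be the $z$-part of $\mu_i$, and put $\zeta_i=(\xi_i,\mu_i^z)$. The density of $(\zeta_i,y_i)$ relative to the product of its marginals is
$$K(\zeta,y)=\omega_0^{n/2}\exp\big(|y|^2/2-\omega_0|y-\mu|^2/2\big)=K_xK_z .$$
Write $[g,h]_i=g(\zeta_i)h(y_i)/K(\zeta_i,y_i)$, which has mean $\mathbb Eg\,\mathbb Eh$, and $[g,h]=\sum_{i=1}^m[g,h]_i$.

Suppose $g$ and $h$ are centered, bounded by 1, 1-Lipschitz, and supported in balls of radius $2r$ about the origin. We claim that
$$\big\|\mathbb E\big[[g,h]\mid\mathcal M\big]\big\|_2\le e^{Cr^2},\tag{12}$$
where $C$ depends only on $(b_k)$.

Let $\chi(\cdot)=\min\{1,(r+1-|\cdot|)_+\}$, $g_0=\chi(\zeta)/\mathbb E\chi(\zeta)$ and $h_0=\chi(y)/\mathbb E\chi(y)$. Both denominators tend to one. The functions $gh/K$, $g_0h_0/K$, $gh_0/K$ and $g_0h/K$ are bounded and Lipschitz, with constants $e^{Cr^2}$.

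For $i\ne j$ in $[1,m]$, let $\zeta_i^j$ be $\zeta_i$ with $y_j$ replaced by zero. Given all other samples, the density of $(y_i,y_j)$ is proportional to
$$K(\zeta_i^j,y_i)\,K(\zeta_j^i,y_j)\exp\big(-\omega_{i-j}\,y_i^Ty_j-|y_i|^2/2-|y_j|^2/2\big).$$
The exponential factor is symmetric in $y_i$ and $y_j$. Hence
$$N_{ij}=g(\zeta_i^j)\,g_0(\zeta_j^i)\,\frac{h(y_i)h_0(y_j)-h_0(y_i)h(y_j)}{K(\zeta_i^j,y_i)\,K(\zeta_j^i,y_j)}$$
satisfies $\mathbb E[N_{ij}\mid\mathcal M]=0$.

The numerator vanishes unless $|y_i|,|y_j|\le2r$. So replacing $\zeta_i^j,\zeta_j^i$ by $\zeta_i,\zeta_j$ changes $N_{ij}$ by at most $e^{Cr^2}(|b_{i-j}|+|\omega_{i-j}|)$. Summing gives
$$\frac1m\sum_{i\ne j}N_{ij}=[g,h]+\frac{[g,h]\,\big([g_0,h_0]-m\big)-[g,h_0]\,[g_0,h]}m+O(e^{Cr^2}).$$
The four factors in the fraction are centered. Each is an $e^{Cr^2}\sqrt m$-Lipschitz function of the Gaussian vector $(\zeta_i,y_i)_{1\le i\le m}$, whose covariance has bounded norm. By Gaussian concentration their $L^4$ norms are at most $e^{Cr^2}\sqrt m$. This proves (12).

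**3) Approximation.** Let $\chi_i=\chi(\mu_i^z)\chi(z_i)$. Since $\mathbb P(\chi_i\ne1)\to0$, conditioning on $z$ in (11) gives $\|\sum(1-\chi_i)\phi(\xi_i,x_i)\|_2=o(\sqrt m)$.

For $\mathbf t\sim\mathcal N(0,\omega_0I)$ we have $e^{-\omega_0|z-\mu^z|^2/2}=\mathbb E_{\mathbf t}\,e^{\mathrm i\mathbf t^Tz}e^{-\mathrm i\mathbf t^T\mu^z}$. Writing $\phi=g(\xi)h(x)/K_x$, we get $\sum\chi_i\phi(\xi_i,x_i)=\mathbb E_{\mathbf t}[g_{\mathbf t},h_{\mathbf t}]$, where
$$g_{\mathbf t}=g(\xi)\chi(\mu^z)e^{-\mathrm i\mathbf t^T\mu^z},\qquad h_{\mathbf t}=h(x)\chi(z)\,\omega_0^{\dim(z)/2}e^{|z|^2/2+\mathrm i\mathbf t^Tz}.$$
These functions are centered, because the $x$- and $z$-coordinates are independent. For large $m$ they are supported in balls of radius $2r$. Their suprema and Lipschitz constants are at most $C_\phi e^{Cr^2}(1+|\mathbf t|)$.

Applying (12) to real and imaginary parts and averaging over $\mathbf t$ gives
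$$\Big\|\mathbb E\Big[\sum\chi_i\phi(\xi_i,x_i)\Bigm|\mathcal M\Big]\Big\|_2\le C_\phi\,m^{Cc_0},$$
with $C$ independent of $\phi$ and $c_0$. For small $c_0$ this is $o(\sqrt m)$. ∎

## Appendix B: Upper Bounds in Theorem 2

Put $\tilde y_i=\hat\Sigma^{-1/2}y_i$. The estimators below are symmetric, and they transform as $\check\Sigma\mapsto A\check\Sigma A^T$ when $Y\mapsto AY$. Their risk $\mathcal R$ is therefore attained at $\Sigma=I$, which we assume.

### A. Proof of Part (c)

Let $a=|b_1|-\max_{k\ge2}|b_k|$. Join $i\ne j$ when $|\tilde y_i^T\tilde y_j|\ge n(|b_1|-a/2)$. If the resulting graph is a path through all the samples, order them along it and return $YB^{-1}Y^T/m$. The two directions give the same matrix. Otherwise return $\hat\Sigma$.

By Bernstein's inequality and Proposition 1, except with probability $O(m^2e^{-n/C})$,
$$\max_{i,j}|y_i^Ty_j-nb_{i-j}|\le an/8,\qquad\|\hat\Sigma^{-1}-I\|\le a/8 .$$
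On this event the graph is the true path.

In all cases $\|\check\Sigma\|_F\le C\operatorname{tr}\hat\Sigma$, which has $L^4$ norm $O(n)$. For $n\ge C_0\log m$ with $C_0$ large, the exceptional event thus contributes $o(n^2/m)$ to the risk. Now use (1). ∎

### B. Proof of Part (a)

If $n\le n_*/2$, then $p\to0$ and $\hat\Sigma$ suffices. If $n\ge C_0\log m$, part (c) applies. It remains to treat $n\asymp\log m$, where we use a one-step correction in the manner of Le Cam.

Let $A^\circ=A-(\operatorname{tr}A/n)I$. Fix a smooth nondecreasing function $\chi_0$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. With $K$ and $\rho$ as in (3) and (4), define
$$\tau=\max\{\log m+n^{1/4},\ n\iota-n^{2/3}\},\qquad w=\chi_0(\log K-\tau),\qquad H=w\,\rho^\circ,$$
$$\check\Sigma=\hat\Sigma+\frac1{mJ}\,\hat\Sigma^{1/2}\Big(\sum_{i<j}H(\tilde y_i,\tilde y_j)\Big)\hat\Sigma^{1/2}.\tag{13}$$

Write $\Delta=\hat\Sigma-I$, and let $\tilde O$ hide powers of $\log m$. By Proposition 1 and Gaussian tail bounds, the event
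$$\mathcal E=\Big\{\max_i|y_i|\le\log m,\ \ \|\Delta\|\le\frac{\log^2m}{\sqrt m}\Big\}$$
fails with negligible probability. Since $|\tilde y_i|^2\le m$, we have $\|\check\Sigma\|_F\le m^C\operatorname{tr}\hat\Sigma$. So $\mathcal E^c$ contributes negligibly to the risk. The remainders below are measured in $L^2$ on $\mathcal E$, using the Frobenius norm. Note that $H$ and its first two derivatives are bounded by a fixed polynomial in $n$, $|y|$ and $|y'|$.

**1) Nonadjacent pairs.** For $j\ge i+2$, let $a_{ij}=\mathbf 1\{\log K(y_i,y_j)\ge\tau-1\}$. Put $\sigma=e^{-n^{1/4}}$, which decays faster than any power of $1/\log m$.

The variable $\log K(y_i,y_j)$ is a sum of $n$ independent sub-exponential terms. Its mean is
$$n\iota-n\,\frac{\theta^2-\theta^{j-i+1}}{1-\theta^2}\le n\iota-\frac{n\theta^2}{1+\theta}.$$
Hence $\mathbb Ea_{ij}\le\sigma$ for large $m$. Also, Markov's inequality gives, for every $y$,
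$$\gamma\{y':\ \log K(y,y')\ge\tau-1\}\le e\sigma/m .\tag{14}$$
With Fact 2, these bounds imply $\mathbb E\sum a_{ij}=\tilde O(\sigma m)$.

Let $G_{ij}=G(y_i,y_j)$ take values in a Euclidean space, with $|G_{ij}|\le a_{ij}$. We claim that the variance of $\sum G_{ij}$ is $\tilde O(\sigma m)$. To bound the covariance of $G_{ij}$ and $G_{i'j'}$, sort the four indices and split them into clusters at gaps of length at least $\ell$. Distinct clusters are independent up to a negligible error. So only configurations in which some cluster meets both pairs matter. There are three cases.

- With one cluster, there are $\tilde O(m)$ terms, each $O(\sigma)$.
- With two clusters, there are $\tilde O(m^2)$ terms. One pair straddles the clusters, so each term is $O(\sigma/m)$ by (14).
- With three clusters, there are $\tilde O(m^3)$ terms. Each pair has an isolated index, so each term is $O(\sigma^2/m^2)$ by (14).

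This proves the claim. In particular, $\|\sum a_{ij}\|_2=\tilde O(\sigma m)$.

Apply the claim also to $G=H\,\mathbf 1\{|y|,|y'|\le\log m\}$, divided by a power of $\log m$. Its mean is traceless and invariant under orthogonal conjugation, hence zero. Finally, on $\mathcal E$, replacing $y_i,y_j$ by $\tilde y_i,\tilde y_j$ changes $\log K$ by $o(1)$, and so it changes $H$ by $\tilde O(m^{-1/2})\,a_{ij}$. Altogether,
$$\sum_{j\ge i+2}H(\tilde y_i,\tilde y_j)=\tilde O(\sqrt{\sigma m})=o(\sqrt m).$$

**2) Adjacent pairs.** For consecutive samples, (3) and the central limit theorem give $\mathbb Ew=p+o(1)$ and $\mathbb Ew^2=p+o(1)$. Since $|u|^4/n^2\to1$ in $L^1$,
$$\mathbb E\,w^s|u|^4=n^2(p+o(1)),\qquad s=1,2,\tag{15}$$
and the same holds for $v$.

Let $\mathcal D_k(A)$ be the derivative at $t=0$ of $H\big((I+tA)^{1/2}y_k,(I+tA)^{1/2}y_{k+1}\big)$. On $\mathcal E$, Taylor's formula gives
$$H(\tilde y_k,\tilde y_{k+1})=H_k-\mathcal D_k(\Delta)+\tilde O(1/m).$$
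By Fact 2, the linear map $\sum_k(\mathcal D_k-\mathbb E\mathcal D_k)$ has Hilbert–Schmidt norm $\tilde O(\sqrt m)$ in $L^2$. Its value at $\Delta$ is therefore $\tilde O(1)$.

Differentiating the Gaussian density gives $\mathbb E\mathcal D_k(A)=\frac12\mathbb E[H\,\langle A,q(u)+q(v)\rangle]$. The weight $w$ depends only on $|u|$ and $|v|$. For a uniform unit vector $\mathbf e$, we have $\mathbb E[(\mathbf e\mathbf e^T)^\circ\,\mathbf e^TA\mathbf e]=2A^\circ/(n(n+2))$. By (4) and (15), $\mathbb E\mathcal D_k(A)=\lambda A^\circ$, where
$$\lambda=\frac\theta{1+\theta^2}\cdot\frac{(1+\theta)\,\mathbb Ew|v|^4-(1-\theta)\,\mathbb Ew|u|^4}{n(n+2)}=J-\frac1\beta+o(1).$$

Let $\bar H=m^{-1}\sum_kH_k$, which is $O(n/\sqrt m)$ by Fact 2. Since $\mathbb E\|\Delta-\Delta^\circ\|_F^2=O(1/m)$, substituting both steps into (13) gives
$$\check\Sigma-I=\frac1J\Big(\frac\Delta\beta+\bar H\Big)+o\Big(\frac n{\sqrt m}\Big).\tag{16}$$

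**3) Variance.** By (4) and (15), $\mathbb EH_k=0$ and $\mathbb E\|H_k\|_F^2=n^2(J-1/\beta+o(1))$.

To bound the cross terms, let $M(y)=\mathbb E[H_k\mid y_k=y]$, which also equals $\mathbb E[H_k\mid y_{k+1}=y]$. Put $\mathbf e=y/|y|$. By rotation invariance, $M(y)$ is a multiple of $(\mathbf e\mathbf e^T)^\circ$, so $\|M\|_F^2\le2(\mathbf e^TM\mathbf e)^2$. The second form in (4) gives $\mathbb E(\mathbf e^T\rho^\circ\mathbf e)^2=O(n)$. Hence $\mathbb E\|M\|_F^2=O(n)$.

The Markov property and Fact 1 now yield
$$\mathbb E\langle H_k,H_l\rangle=O(n\,\theta^{|k-l|})\quad(k\ne l),\qquad\mathbb E\langle H_k,q(y_l)\rangle=O(n^{3/2}\theta^{|k-l|}).$$
Together with (1), these give
$$\mathbb E\Big\|\frac\Delta\beta+\bar H\Big\|_F^2=\frac{n^2}m\big(J+o(1)\big).$$
By (16), $\mathcal R(\check\Sigma)\le(1+o(1))\,n(n+1)/(mJ)$. ∎

## Appendix C: Proof of Facts

### A. Proof of Fact 2

For $l>j$, the Markov property shows that the largest canonical correlation between $(y_j,y_{j+1})$ and $(y_l,y_{l+1})$ is $\theta^{l-j-1}$. Summing the bounds of Fact 1 gives the variance estimate.

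The mutual information between $(y_j)_{j\le k}$ and $(y_j)_{j\ge k+\ell}$ is $-\frac n2\log(1-\theta^{2\ell})$, which is negligible. Pinsker's inequality completes the proof. ∎

### B. Proof of Fact 3

Elementary functions are doubly centered, by direct integration. Let $\phi$ be doubly centered and orthogonal to all of them. We show that $\phi=0$.

The function $\phi$ is locally integrable, and $\iint\phi\,gh\,dP_\xi\,dP_x=0$ for all centered $g,h\in C_c^\infty$. Fix $g_0,h_0\in C_c^\infty$ of mean one. For arbitrary $g,h\in C_c^\infty$, apply this identity to $g-(\mathbb Eg)g_0$ and $h-(\mathbb Eh)h_0$. It follows that $\phi(\xi,x)=\phi_2(x)-\phi_1(\xi)$ almost everywhere, for some finite measurable $\phi_1$ and $\phi_2$.

Let $\phi_i^t$ be $\phi_i$ clipped to $[-t,t]$, and let $\varrho<1$ be the largest canonical correlation of $(\xi,x)$. By Fact 1,
$$(1-\varrho^2)\operatorname{Var}\phi_2^t\le\mathbb E\operatorname{Var}(\phi_2^t\mid\xi)\le\mathbb E(\phi_2^t-\phi_1^t)^2\le\mathbb E\phi^2 .$$
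Letting $t\to\infty$ shows that $\phi_2\in L^2$, and then $\phi_1\in L^2$. Since $\phi$ is doubly centered, $\mathbb E\phi^2=\mathbb E[\phi(\phi_2-\phi_1)]=0$. ∎
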